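# Exact Convexification of Fixed-Time Gliding Flight Within an Explicit Envelope at Constant Air Density

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies whether the point-mass equations of lifting flight can be convexified without being linearized. The vehicle is unpowered, has a parabolic drag polar with maximum lift-to-drag ratio at least 4/3, and flies in three dimensions under uniform gravity at constant air density. When the downrange velocity is replaced by the squared speed, the drag power becomes jointly convex in the state and the control on an explicit envelope of speed, direction and lift. It is proved that (a) for a fixed flight time, the nonlinear problem within this envelope is equivalent to one convex program, provided that the corridor is convex and the terminal data are convex and monotone in speed and range; (b) with the exact angle-of-attack limit and no envelope, a normal extremal satisfying explicit bounds on the polar and the costate is better than every other feasible flight of the same duration; and (c) the optimal value need not be unimodal in the flight time.

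**Keywords** Lossless convexification · Hidden convexity · Global optimality · Trajectory optimization · Gliding flight

## 1 Introduction

An unpowered lifting vehicle pays for every maneuver with drag. A basic problem is therefore to reach a given point in a given direction with the largest possible speed, while respecting limits on altitude and angle-of-attack. Kwon and Choi [1] approached this problem by convex programming, since nonlinear programming depends on the initial guess and may fail to converge. For rocket landing, lossless convexification does give the global optimum through one convex program for each flight time [2, 3]. The question here is whether the same is possible when the control force is aerodynamic.

Existing methods treat the control set and the dynamics separately. The control set can often be relaxed without loss, even for nonlinear systems [4, 5], but the dynamics then remain nonconvex. For aerodynamic flight they are linearized repeatedly [1, 6, 7], and recent solvers retain this structure [8]. In particular, the losslessness argument of [1] concerns a linearized subproblem. General convergence results for such iterations yield stationary points or Pontryagin extremals [9, 10], and do not compare them with distant trajectories. Convex formulations in the squared speed are available when the path is prescribed [11, 12]. We know of no earlier exact convex formulation in which path and speed are both free and gravity, lift and induced drag are all retained.

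In this paper, the dynamics themselves are convexified. The model is the glide phase of [1] for a symmetric airframe, extended to three dimensions. The contributions are as follows.

(a) On an explicit envelope, the drag power is jointly convex in the squared speed, the transverse velocity and the transverse force (Theorem 1). Fixed-time problems in this envelope, with convex corridors and convex monotone terminal data, are thus single convex programs, and their local optima are global (Theorem 2).

(b) Under bounds on the polar, a normal extremal satisfying a pointwise costate test is the unique global optimum for its flight time (Theorem 3). The angle-of-attack and altitude limits may be active on intervals. Competing flights may leave the envelope, reverse direction or loop.

(c) An example shows that the remaining search over the flight time need not be unimodal (Theorem 4).

Several ingredients are classical. Energy is the state variable of the approximation in [13]. Eliminating one component of a unit vector gives convexity for maps into a hemisphere [14]. The verification argument for (b) is of Arrow–Krotov type [15, 16], and the example in (c) adapts the competition between the catenoid and the Goldschmidt solution [17]. The new element is a concavity property of the full aerodynamic Hamiltonian (Lemmas 1 and 2).

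Section 2 formulates the problem and changes the variables. Section 3 states the convexity and optimality results. Section 4 examines their range and the free final time, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Gliding Trajectory

Write the position as $X=(x,Y)$, where $x$ is the downrange and $Y=(y,z)$ contains the altitude and the crossrange. Write the velocity as $v=(u,w)$ with $w\in\mathbb R^2$, and put $V=|v|$ and $\tau=v/V$. Gravity $\mathbf g$ has magnitude $g$ and points along $-y$. Vectors with zero $x$-component are identified with their transverse parts. The equations of motion are

$$\dot X=v,\qquad \dot v=V^2\ell-(a+k|\ell|^2)Vv+\mathbf g,\qquad \ell\cdot v=0,\quad |\ell|\le \ell_{\max},\tag{1}$$

where $a,k,\ell_{\max}$ are positive constants. The size of $\ell$ is proportional to the angle-of-attack, and its direction is set by the bank angle. In a vertical plane, (1) is the model of [1] with zero thrust and $C_{L_0}=0$.

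Taking $2k$ as the unit of length gives $\dot v=F(v,n)+\mathbf g$, where

$$F(v,n)=V^2n-d\,Vv,\qquad d=\tfrac12(\varepsilon^2+|n|^2),\qquad n\cdot v=0,\quad |n|\le N.\tag{2}$$

Here $\varepsilon=2\sqrt{ak}$ is the reciprocal of the maximum lift-to-drag ratio, $n=2k\ell$, and $N=2k\ell_{\max}$. Thus $|n|$ is the slope $|dC_D/dC_L|$ of the polar, and the best lift-to-drag ratio occurs at $|n|=\varepsilon$. A *flight* is a solution of these equations with measurable $n$.

Let $C(t)\subset\mathbb R^2$ be a closed convex corridor, such as $0\le y\le y_{\max}$, and let $\tau_f$ be a unit vector. The original problem for the flight time $T>0$ is as follows.

**$P0(T)$:** maximize $Z\ge0$ subject to

- *Dynamics and control constraint:* (2).
- *State constraint:* $Y(t)\in C(t)$.
- *Initial condition:* $X(0)$ and $v(0)$ given.
- *Final condition:* $X(T)=(x_f,Y_f)$ and $v(T)=Z\tau_f$.

### 2.2 Change of State and Control Variables

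Let $U=V^2$, and let $f\in\mathbb R^2$ be the transverse part of $F$. As long as $u>0$, the dynamics are equivalent to

$$\dot Y=w,\qquad \dot w=f+\mathbf g,\qquad \dot U=2\mathbf g\cdot w-2\Pi,\qquad \dot x=\sqrt{U-|w|^2},\tag{3}$$

where $\Pi=-v\cdot F=V^3d$ is the drag power. The last right-hand side is concave, and all other nonlinearity is contained in $\Pi$.

Let $\theta$ be the angle between $v$ and the downrange direction $e_x$, and set

$$\zeta=\tau-\frac{e_x}{\cos\theta},\qquad \tilde n=n-d\,\zeta.\tag{4}$$

Both vectors are normal to $v$. Also $|\zeta|=\tan\theta$, and $f$ is the transverse part of $U\tilde n$. Choose $V_{\min}>0$ and $0<\chi<\pi/2$, and define

$$\bar N=\min\Big\{N,\ \frac{3\cos\chi}{5+3\sin\chi}\Big\},\qquad N_e=\bar N-\tfrac12(\varepsilon^2+\bar N^2)\tan\chi.\tag{5}$$

The *envelope* is the set of pairs $(v,n)$ with $n\cdot v=0$ and

$$V\ge V_{\min},\qquad \theta\le\chi,\qquad |n|\le\bar N,\qquad |\tilde n|\le N_e.\tag{6}$$

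When $\theta\le\chi$, both lift bounds hold if $|n|\le 2N_e-\bar N$.

**Assumption 1** $\varepsilon\le3/4$, $N_e>0$, and the initial velocity satisfies the first two bounds in (6).

The problem within the envelope is posed for general terminal data $\Sigma=(x(T),U(T),Y(T),w(T))$.

**$P1(T)$:** maximize $\varphi(\Sigma)$ over flights from the given initial state that satisfy (6) almost everywhere, $Y(t)\in C(t)$, and $\Sigma\in M$.

**Assumption 2** The set $M$ is closed and convex, and is preserved when $x$ or $U$ is increased. The function $\varphi:\mathbb R^6\to\mathbb R$ is concave, nondecreasing in $x$ and $U$, and strictly increasing in at least one of them.

This includes maximum final speed with a required range, and maximum range with a required final speed. The equality conditions of $P0$ are treated in Corollary 1 and Theorem 3.

## 3 Formulation to a Single Convex Program

### 3.1 Convexity of the Drag Power

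Define

$$\mathcal D=\Big\{(U,w,f):\ U\ge V_{\min}^2,\ \ |w|\le\sqrt U\sin\chi,\ \ |f|^2+\frac{(w\cdot f)^2}{U-|w|^2}\le N_e^2U^2\Big\}.\tag{7}$$

**Theorem 1** *Under Assumption 1, the map $(v,n)\mapsto(U,w,f)$ is a bijection from the envelope onto $\mathcal D$, with locally Lipschitz inverse. The set $\mathcal D$ is closed and convex, and is preserved when $U$ is increased. The drag power $\Pi(U,w,f)$ is convex on $\mathcal D$. If $\Pi$ is affine on the segment joining two points of $\mathcal D$, then*

$$U_1=U_2,\qquad |f_1-f_2|\le2\sqrt{U_1}\,|w_1-w_2|.\tag{8}$$

The function is explicit. With $u^2=U-|w|^2$,

$$\Pi=\frac{U^{3/2}E}{B+\sqrt{B^2-E|w|^2/u^2}},\qquad B=1-\frac{w\cdot f}{Vu^2},\qquad E=\varepsilon^2+\frac{|f|^2+(w\cdot f)^2/u^2}{U^2}.\tag{9}$$

To see why convexity can be expected, consider planar flight and neglect the contribution of drag to $f$. Then $2\Pi$ becomes $\varepsilon^2U^{3/2}+f^2/(V-w^2/V)$, whose denominator is concave in $(U,w)$. Theorem 1 makes no such approximation.

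### 3.2 Lossless Convexification of the Dynamics

Only the energy equation is relaxed. The unknowns are absolutely continuous $Y,w,U$ and measurable $f$, and the range is the concave functional

$$x(T)=x(0)+\int_0^T\sqrt{U-|w|^2}\,dt.$$

**$P2(T)$:** maximize $\varphi(\Sigma)$ subject to

- *Dynamics:* $\dot Y=w$, $\ \dot w=f+\mathbf g$, $\ \dot U\le2\mathbf g\cdot w-2\Pi(U,w,f)$.
- *State and control constraints:* $Y(t)\in C(t)$ and $(U,w,f)\in\mathcal D$.
- *Initial condition:* $Y(0),w(0),U(0)$ given by the initial state.
- *Final condition:* $\Sigma\in M$.

By Theorem 1 and Assumption 2, this is a convex program. It contains no reference trajectory and no trust region.

**Theorem 2** *Under Assumptions 1 and 2, $P2(T)$ is feasible if and only if $P1(T)$ is feasible. In that case:*

*(i) $P2(T)$ has exactly one optimal solution, and its energy inequality is an equality almost everywhere;*

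*(ii) the corresponding flight is the unique global optimum of $P1(T)$;*

*(iii) $P1(T)$ has no other local optimum, even with respect to uniformly small changes of state and control.*

No controllability, constraint qualification or restriction on the contacts with the corridor is needed.

For the final condition of $P0$, let $w_f$ be the transverse part of $\tau_f$, and suppose $\tau_f\cdot e_x>0$. Replace the objective and final condition of $P2(T)$ by

$$\max Z,\qquad Z\ge0,\quad Y(T)=Y_f,\quad w(T)=Zw_f,\quad U(T)\ge Z^2,\quad x(T)\ge x_f.\tag{10}$$

Call a constraint *essential* if deleting it raises the optimal value.

**Corollary 1** *Under Assumption 1, suppose that the convex program (10) is feasible and that each of its last two inequalities is essential. Then it has a unique solution, and this solution is the unique optimum of $P0(T)$ among flights in the envelope.*

The hypothesis can be tested by two further convex programs. The inequality $U(T)\ge Z^2$ is always essential when $\tau_f=e_x$.

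### 3.3 Global Optimality with the Exact Angle-of-Attack Limit

The bound on $\tilde n$ cannot simply be dropped from (6). In planar flight near $w=0$, the limit $|n|\le N$ gives

$$f\le NVu-\tfrac12(\varepsilon^2+N^2)Vw,$$

and the right-hand side has an indefinite Hessian in $(U,w)$ at $w=0$. The exact limit is therefore handled through the costate.

#### 3.3.1 Maximum Principle

Let $H(v,q)=\max_n q\cdot F(v,n)$, with $n$ constrained as in (2). This function is continuously differentiable where $q\cdot v>0$, and there $\nabla_qH$ is the maximizing force.

A feasible flight $(X^*,v^*,n^*)$ of $P0(T)$ is a *normal extremal* if there are an absolutely continuous $q$ and a function $\psi$ of bounded variation that satisfy the usual conditions [18]:

(i) the maximum condition $q\cdot F(v^*,n^*)=H(v^*,q)$ a.e.;

(ii) the costate equation $\dot q=-\psi-\nabla_vH(v^*,q)$ a.e.;

(iii) the slackness condition $\int_{[0,T]}(X-X^*)\cdot d\psi\le0$ for every continuous $X$ with $Y(t)\in C(t)$;

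(iv) the transversality condition $q(T)\cdot\tau_f=1$.

Condition (iii) makes the range costate $\psi_x$ constant. For a constant corridor, the extremal is called *free-time* if also

$$\psi\cdot v^*+H(v^*,q)+q\cdot\mathbf g=0\quad\text{a.e.}\tag{11}$$

#### 3.3.2 Sufficiency

**Assumption 3** $N\le1/2$ and $\varepsilon\le\min\{2N,\,3/4\}$.

The bound $\varepsilon\le2N$ means that the angle-of-attack limit is at least half the angle of best lift-to-drag ratio.

**Theorem 3** *Under Assumption 3, consider a normal extremal of $P0(T)$. Suppose that for some fixed unit vector $e$ and all $t\in[0,T]$,*

$$v^*\cdot e>0,\qquad \lambda:=\frac{q\cdot e}{v^*\cdot e}>0,\qquad |q-\lambda v^*|\le\tfrac13\lambda V^*,\qquad(\psi+\lambda\mathbf g)\cdot e\ge0.\tag{12}$$

*Then the extremal is the unique global optimum of $P0(T)$.*

Only the extremal is tested in (12), and nothing further is required of its competitors. For $e=e_x$, the last condition is $\psi_x\ge0$. In the following case the test can be read from the trajectory alone. As in [1], $\gamma$ denotes the flight path angle.

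**Corollary 2** *Let Assumption 3 hold, and let the corridor be $0\le y\le y_{\max}$. Consider a normal free-time extremal in the plane $z=0$ along which*

$$V>0,\qquad |\gamma|<\frac\pi2,\qquad |n|<N,\qquad |n|\le\frac{\cos\gamma}{3+|\sin\gamma|}.\tag{13}$$

*Its control has a continuous representative. Suppose that at some instant the flight is level and the upward lift is between zero and twice the weight, as on any arc along the ceiling. Then every other feasible three-dimensional flight of the same duration has a smaller final speed.*

**Remark** Theorem 3 also holds if a freely steered thrust acceleration of prescribed bounded magnitude $\Gamma(t)\ge0$ is added to $F$. In the notation of the Appendix, this adds $\Gamma(|p|^2+2\lambda\,p\cdot v+\lambda^2U)^{1/2}$ to $H(v,p+\lambda v)$. The new term is concave in $(U,p\cdot v)$, so its tangent plane can be added to the plane of Lemma 2, and the proof is otherwise unchanged. The body-fixed thrust in the boost phase of [1] is not covered.

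## 4 Range of the Results

### 4.1 Size of the Envelope

Table 1 lists the bounds on $|n|$ in (5) and (13), rounded down. For comparison, a vehicle with maximum lift-to-drag ratio 10 glides best at $|n|=0.1$.

**Table 1** Bounds on the slope of the polar

| Angle $\chi$ or $\lvert\gamma\rvert$ | 15° | 30° | 45° | 60° | 75° |
|---|---|---|---|---|---|
| Bound in (5) | 0.50 | 0.39 | 0.29 | 0.19 | 0.09 |
| Bound in (13) | 0.29 | 0.24 | 0.19 | 0.12 | 0.06 |

For example, if $\varepsilon=0.1$, $N=0.15$ and $\chi=30^\circ$, the envelope admits every lift with $|n|\le0.13$.

### 4.2 Free Final Time

Let $J(T)$ be the value of $P2(T)$, with $J(T)=-\infty$ if it is infeasible. By Theorem 2, the free-time version of $P1$ reduces to maximizing this function of one variable. A local search over $T$ is not sufficient in general.

**Theorem 4** *There is a planar maximum-final-speed problem, satisfying Assumptions 1 and 2 and having a constant corridor, for which $\{T:J(T)\ge J_0\}$ is not an interval for some $J_0$.*

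In this example, a direct flight and a lofted flight are both better than every flight whose apex lies at a certain intermediate altitude.

## 5 Conclusion

This paper has shown that the equations of gliding flight with a parabolic polar have an exact convex formulation on an explicit envelope. For a fixed flight time and convex monotone data, one convex program gives the global optimum of the nonlinear problem in that envelope. The same structure gives a sufficient test for global optimality under the exact angle-of-attack limit, with no envelope imposed on competing flights. The flight time remains a nonconvex parameter. Altitude-dependent density, Mach-dependent coefficients, body-fixed thrust and discretization error are not treated, and $P2$ is not claimed to be a second-order cone program.

## Appendix: Proofs

### A Concavity of the Hamiltonian

Fix $p\in\mathbb R^3$, and write $\omega=p\cdot v$ and $A=U+\omega$. If $A>0$ and $n\cdot v=0$, completing the square gives

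$$2(p+v)\cdot F(v,n)=K(U,\omega)-VA\,|n-\bar n|^2,\tag{14}$$

where

$$\bar n=\frac VA\Big(p-\frac\omega Uv\Big),\qquad K(U,\omega)=\frac{V(|p|^2U-\omega^2)}{A}-\varepsilon^2VA.\tag{15}$$

**Lemma 1** *There is $\beta_1\in(3/5,1)$ such that, for $0<\varepsilon\le3/4$ and every $p$, the function $K$ is strictly concave on the convex set*

$$\{(U,\omega):\ U>0,\ \ |p|\le\beta_1V,\ \ |\omega|\le|p|V\}.$$

*Proof* If $p=0$, the set is a half-line and $K=-\varepsilon^2U^{3/2}$. Let $p\ne0$. In the linear coordinates $(U,A)$,

$$\Phi:=-K=(1+\varepsilon^2)VA-2V^3+\frac{V^5-|p|^2V^3}{A}.$$

By homogeneity, it suffices to compute the Hessian at $V=1$. Put $\beta=|p|$ and $A=m=1+\beta s$, where $|s|\le1$. Then

$$\Phi_{AA}=\frac{2(1-\beta^2)}{m^3},\qquad 2\Phi_{UA}=1+\varepsilon^2-\frac{5-3\beta^2}{m^2},\qquad 4\Phi_{UU}=\frac{15-3\beta^2}{m}-6-(1+\varepsilon^2)m.$$

Expanding the determinant gives

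$$4m^4\det\nabla^2\Phi=\beta^2\Delta+\varepsilon^2m^2\big[8-4\beta^2-(2+\varepsilon^2)m^2\big],\tag{16}$$

$$\Delta=(1+s^2)\big(2-\beta^2(3+s^2)\big)+4\beta s(1-s^2).$$

Let $\beta\le3/5$. The bracket in (16) is at least $\frac{164}{25}-\frac{41}{16}\cdot\frac{64}{25}=0$. With $r=|s|$,

$$25\Delta\ge(1+r^2)(23-9r^2)-60r(1-r^2)\ge23+5r^2-60r(1-r^2).$$

For $r\le1/5$, the last expression is at least $11$. For $r\ge1/5$, it is at least $23.2-40/\sqrt3>0$. Since $\Phi_{AA}>0$, the Hessian is positive definite for $0<\beta\le3/5$. By compactness of $\{(s,\varepsilon)\}=[-1,1]\times[0,3/4]$, it remains so for $\beta$ slightly larger than $3/5$. ∎

The constant is close to the best possible for this lemma, because $\Delta<0$ at $\beta=0.63$, $s=-0.55$.

The next lemma includes saturated controls and arbitrarily small speeds.

**Lemma 2** *Let Assumption 3 hold, let $v_0\neq0$ and $|p|\le|v_0|/3$, and let $n_0$ maximize $(p+v_0)\cdot F(v_0,\cdot)$ subject to (2). There is an affine function $L$ such that*

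$$2(p+v)\cdot F(v,n)\le L(|v|^2,\,p\cdot v)\tag{17}$$

*for all $v\in\mathbb R^3$ and all $n$ allowed by (2). Equality holds at $(v_0,n_0)$. Equality at $(v,n)$ implies $|v|=|v_0|$ and $p\cdot v=p\cdot v_0$.*

*Proof* For $p=0$, take the tangent line of $-\varepsilon^2U^{3/2}$. Otherwise scale so that $|v_0|=1$. Put $\beta=|p|$, $\omega=\beta Vs$, $c=\sqrt{1-s^2}$ and $j=|n|$. The subscript $0$ refers to $v_0$, and $m_0=1+\beta s_0$. The left-hand side of (17) is at most

$$Q_\varepsilon(V,s,j)=V^2\big[2\beta jc-(\varepsilon^2+j^2)(V+\beta s)\big].$$

Let $L_\varepsilon$ be the tangent plane of $K$ at $(1,\beta s_0)$. We first show that

$$Q_\varepsilon\le L_\varepsilon\qquad\text{for }0<\varepsilon\le\tfrac34,\quad 0\le j\le\tfrac12,\quad V\ge0,\tag{18}$$

with equality only if $(V,s)=(1,s_0)$.

(a) If $V\ge5/9$, then $\beta/V\le3/5$. Maximizing over $j$ gives $Q_\varepsilon\le K$, and the claim follows from Lemma 1.

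(b) Let $V\le5/9$, and put $\nu=s-Vs_0$ and $\eta=m_0Vj/\beta$. Differentiating (15) gives

$$\begin{aligned}L_\varepsilon={}&\frac{\beta^2}{m_0}\Big[\tfrac12(1+s_0^2)(1+V^2)-2s_0Vs-\frac\beta{m_0}c_0^2V\nu\Big]\\&-\varepsilon^2\Big[1+\beta Vs+\tfrac12(3+\beta s_0)(V^2-1)\Big].\end{aligned}$$

Hence $L_\varepsilon-Q_\varepsilon=(\beta^2/m_0)R_0+\varepsilon^2R_1$, where

$$R_0=\tfrac12(1+s_0^2)(1-V)^2+V(s-s_0)^2+V(\eta-c)^2+\frac\beta{m_0}\nu(\eta^2-Vc_0^2),$$

$$R_1=(1-V)\Big[(1-V)\big(V+\tfrac12\big)+\tfrac12\beta s_0(1+V)-\beta Vs\Big].$$

Since $\beta\le1/3$, the bracket in $R_1$ is at least $\frac13-V^2>0$.

For $R_0$, note that $(\beta/m_0)\eta^2=Vj\eta\le V\eta/2$ and $\beta/m_0\le1/2$. The last term of $R_0$ is therefore at least $-\frac12V|\nu|(1+|\eta-c|)$. Since $\nu=(s-s_0)+s_0(1-V)$, the Cauchy–Schwarz inequality gives

$$V(s-s_0)^2+\tfrac12s_0^2(1-V)^2\ge\frac{V\nu^2}{1+2V}\ge\tfrac9{19}V\nu^2.$$

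Also $(\eta-c)^2-\frac12|\nu||\eta-c|\ge-\nu^2/16$, and $\frac9{19}-\frac1{16}>\frac25$. Consequently

$$R_0\ge\tfrac12(1-V)^2+V\big(\tfrac25\nu^2-\tfrac12|\nu|\big)\ge\tfrac8{81}-\tfrac59\cdot\tfrac5{32}>0.$$

This proves (18).

(c) By (14), $n_0$ is the projection of $\bar n(v_0)$ onto the disk $|n|\le N$. Put

$$\bar j=|\bar n(v_0)|=\frac{\beta c_0}{m_0}\le\frac{\beta}{\sqrt{1-\beta^2}}\le\frac1{\sqrt8}.$$

If $\bar j\le N$, take $L=L_\varepsilon$.

If $\bar j>N$, put $\kappa=N/\bar j$ and $\varepsilon'=\varepsilon/\kappa$. Then $\varepsilon'\le2\bar j<3/4$, and $j/\kappa\le\bar j<1/2$ whenever $j\le N$. By (18),

$$\begin{aligned}Q_\varepsilon(V,s,j)&=\kappa^2Q_{\varepsilon'}(V,s,j/\kappa)+2(1-\kappa)\beta jV^2c\\&\le\kappa^2L_{\varepsilon'}+2(1-\kappa)N\sqrt{U(\beta^2U-\omega^2)}.\end{aligned}$$

The square root is concave, being the geometric mean of two nonnegative concave functions. It is differentiable at $(1,\beta s_0)$ because $c_0>0$. Replacing it by its tangent plane there defines $L$. Every inequality is an equality at $(v_0,n_0)$, and the last assertion follows from the equality case of (18). ∎

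### B Proof of Theorem 1

(a) *The change of variables.* A point of $\mathcal D$ determines $v=(\sqrt{U-|w|^2},w)$. It also determines the unique normal vector with transverse part $f/U$, namely

$$\tilde n=U^{-1}(-w\cdot f/u,\ f).$$

The last inequality in (7) says that $|\tilde n|\le N_e$.

By (5), the map $n\mapsto\tilde n+\frac12(\varepsilon^2+|n|^2)\zeta$ sends the normal disk $|n|\le\bar N$ into itself. Its Lipschitz constant is at most $\bar N\tan\chi\le3/8$. It therefore has a unique fixed point, which depends locally Lipschitz continuously on $(U,w,f)$. This proves the bijection. Since $n\cdot\zeta<1$, the value $d$ is the smallest root of $2d=\varepsilon^2+|\tilde n+d\zeta|^2$, which gives (9).

(b) *The domain.* The forces $f$ allowed by (7) form the transverse projection of a normal disk of radius $UN_e$. Thus the last inequality in (7) is equivalent to

$$p\cdot f\le N_e\sqrt{U\big(|p|^2U-(p\cdot w)^2\big)}\qquad\text{for all }p\in\mathbb R^2.$$

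Each right-hand side is concave in $(U,w)$, so $\mathcal D$ is convex. Closedness and monotonicity in $U$ are clear from (7).

(c) *A multiplier at each point.* For $(v,n)$ in the envelope, set

$$\mu=\frac{V\cos\theta}{\cos\theta+n_x},\qquad p=\mu\Big(n-\frac{n_x}{\cos\theta}\tau\Big).$$

Since $|n_x|\le|n|\sin\theta$, we have $\mu>0$ and

$$p_x=0,\qquad p+v=\mu(\tau+n),\qquad \frac{|p|}V\le\frac{|n|}{\cos\theta-|n|\sin\theta}.\tag{19}$$

By (5), $|p|\le3V/5$. By (15), $\bar n=n$ at this point.

(d) *Convexity.* Keep this $p$ fixed, and let $L$ be the tangent plane of $K$ at the chosen point. Since $p_x=0$, we have $(p+v)\cdot F=p\cdot f-\Pi$. At all nearby points of $\mathcal D$, (14) and Lemma 1 give

$$\Pi(U,w,f)\ge p\cdot f-\tfrac12L(U,\,p\cdot w),\tag{20}$$

with equality at the chosen point. So the continuous function $\Pi$ has a local affine support at every point of $\mathcal D$.

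This implies convexity. Otherwise, on some segment, $\Pi$ minus its chord would have a positive maximum. At the first maximizer, the local support of this difference would have slope zero. The difference would then be constant nearby, contradicting the choice of the first maximizer.

(e) *Affine segments.* If $\Pi$ is affine on a segment, take $p$ at its midpoint. Then (20) is an equality along the segment near the midpoint. By Lemma 1 and (14), $U$ and $\omega$ are constant there and $n=\bar n$. Hence $d$ is constant and

$$f=\frac{V^3}Ap-V\Big(\frac\omega A+d\Big)w.$$

Since $|\omega/A|\le3/2$ and $d\le1/2$, (8) holds on this part of the segment. By linearity it holds for the endpoints. ∎

### C Proof of Theorem 2 and Corollary 1

Every feasible flight of $P1(T)$ is feasible for $P2(T)$, by (3). Every feasible point of $P2(T)$ has $\dot U\le2g\sqrt U$. Hence $V\le V(0)+gT$, and $w$ and $f$ are uniformly bounded.

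(a) *Tightening.* Given a feasible point of $P2(T)$, keep $Y,w,f$ and solve

$$\dot{\hat U}=2\mathbf g\cdot w-2\Pi\big(\max\{\hat U,U\},w,f\big),\qquad\hat U(0)=U(0).$$

The right-hand side is defined because $\mathcal D$ is preserved when $U$ increases, and it is locally Lipschitz in $\hat U$. Wherever $\hat U<U$, we would have $\dot{\hat U}\ge\dot U$. Therefore $\hat U\ge U$. Since $\Pi\ge0$, the solution is also bounded above, so it exists on $[0,T]$.

Let $(\hat v,\hat n)$ correspond to $(\hat U,w,f)$ under Theorem 1. Then

$$\hat u\,\dot{\hat u}=\tfrac12\dot{\hat U}-w\cdot\dot w=-\Pi-w\cdot f=\hat u\,F_x(\hat v,\hat n).$$

Thus $(\hat v,\hat n)$ defines a flight in the envelope. It has the same $Y$ and $w$, and its final speed and range are no smaller. It is feasible for $P1(T)$ with no smaller objective. This proves the equivalence of feasibility and the equality of the optimal values.

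(b) *Strict improvement.* Let $\sigma=2\mathbf g\cdot w-2\Pi(U,w,f)-\dot U\ge0$ be the slack. For a constant $\Lambda$,

$$\big|\dot{\hat U}-\dot U-\sigma\big|\le\Lambda(\hat U-U).\tag{21}$$

If $\sigma>0$ on a set of positive measure, Gronwall's inequality gives $\hat U>U$ on a final interval including $T$. Both $U(T)$ and $x(T)$ then increase strictly, and so does $\varphi$. Every optimal solution therefore has $\sigma=0$ almost everywhere.

(c) *Existence.* Take a maximizing sequence and tighten it, so that $(f,\dot U)$ is uniformly bounded. By weak compactness and Mazur's lemma, suitable convex combinations of its tails have $(f,\dot U)$ converging in $L^2$ and almost everywhere. Their states converge uniformly. These combinations are feasible and maximizing, because the program is convex. The constraint sets are closed and $\Pi$ and $\varphi$ are continuous, so the limit is optimal.

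(d) *Uniqueness.* The midpoint of two optimal solutions is optimal, so all three have zero slack. For almost every $t$, $\Pi$ is then affine on the segment joining the two solutions. By (8), $U_1=U_2$ and

$$|\dot w_1-\dot w_2|\le2\big(V(0)+gT\big)|w_1-w_2|.$$

The initial values agree, so the solutions coincide. This proves (i) and (ii).

(e) *Local optima.* Given a nonoptimal feasible flight, form its convex combination with the optimum, giving the optimum weight $\delta>0$, and tighten the result. The new flight is feasible and strictly better. The slack of the combination is $O(\delta)$, since $\Pi$ is Lipschitz on bounded subsets of $\mathcal D$. By (21) and Theorem 1, the new state and control differ from the given ones by $O(\delta)$ uniformly. This proves (iii).

(f) *Corollary 1.* An optimum of (10) exists by (c). If an essential inequality were strict at an optimum, that point would be a local, hence global, optimum of the convex program without that inequality. This is impossible, so every optimum has $U(T)=Z^2$ and $x(T)=x_f$.

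If an optimum had nonzero slack, tightening would give an optimum with both inequalities strict, by (b). Hence every optimum is a flight satisfying the final condition of $P0(T)$, and (d) gives uniqueness. Finally, every feasible flight of $P0(T)$ in the envelope is feasible for (10). ∎

### D Proof of Theorem 3 and Corollary 2

Let $(X,v,n)$ be any feasible flight of $P0(T)$. Put $\xi=v-v^*$ and $p=q-\lambda v^*$, so that $p\cdot e=0$. Write $F=F(v,n)$, $F^*=F(v^*,n^*)$ and $H_v=\nabla_vH(v^*,q)$. Condition (12) gives $q\cdot v^*>0$, and $\lambda$ is absolutely continuous.

(a) For almost every $t$, apply Lemma 2 to $p/\lambda$ at $v^*$. It gives numbers $c_1,c_2$ such that, for all $v'\in\mathbb R^3$,

$$H(v',p+\lambda v')\le q\cdot F^*+c_1\big(|v'|^2-|v^*|^2\big)+c_2\,p\cdot(v'-v^*).$$

The two sides agree at $v'=v^*$ and are differentiable there. Their gradients must agree:

$$H_v+\lambda F^*=2c_1v^*+c_2p.\tag{22}$$

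Since $p+\lambda v=q+\lambda\xi$, it follows that

$$(q+\lambda\xi)\cdot(F-F^*)\le H_v\cdot\xi+c_1|\xi|^2.\tag{23}$$

(b) Differentiate $q\cdot e=\lambda\,v^*\cdot e$, and use the costate equation and the $e$-component of (22). This gives

$$(\dot\lambda+2c_1)\,v^*\cdot e=-(\psi+\lambda\mathbf g)\cdot e\le0.\tag{24}$$

(c) By (23) and (24),

$$\frac{d}{dt}\Big(q\cdot\xi+\tfrac12\lambda|\xi|^2\Big)\le-\psi\cdot\xi+\big(\tfrac12\dot\lambda+c_1\big)|\xi|^2\le-\psi\cdot\xi.$$

The two positions agree at both ends. Integration by parts and the slackness condition give

$$-\int_0^T\psi\cdot\xi\,dt=\int_{[0,T]}(X-X^*)\cdot d\psi\le0.$$

Since $\xi(0)=0$ and $\xi(T)=(Z-Z^*)\tau_f$, we obtain

$$(Z-Z^*)+\tfrac12\lambda(T)(Z-Z^*)^2\le0.$$

Therefore $Z\le Z^*$.

(d) If $Z=Z^*$, then (23) is an equality almost everywhere. By Lemma 2, $V=V^*$ and $p\cdot v=p\cdot v^*$, and $n$ maximizes $(p+\lambda v)\cdot F(v,\cdot)$. By (14), applied to $p/\lambda$, the controls $n$ and $n^*$ are the same multiple of $\bar n(v)$ and $\bar n(v^*)$, with a factor in $(0,1]$. Formula (15) then shows that $\dot\xi=F-F^*$ is a bounded scalar multiple of $\xi$. Hence $\xi=0$, and Theorem 3 follows.

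(e) For Corollary 2, drop the stars. Since $|n|<N$, the maximum condition gives $q=q_\tau(\tau+n)$ with $q_\tau\ge0$. In particular, $|q|$ is bounded by a constant times $q\cdot v$. Because $H$ is homogeneous of degree two in $v$, (11) gives

$$\frac d{dt}(q\cdot v)=-\psi\cdot v-H+q\cdot\mathbf g=2q\cdot\mathbf g.$$

At the final time, $q\cdot v>0$. Gronwall's inequality shows that $q_\tau>0$ throughout, so $n=q/q_\tau-\tau$ is continuous. For $e=e_x$, (19) and (13) now give the first three conditions in (12).

At the instant of level flight, take a one-sided limit in (11). With $n_y$ the upward component of $n$,

$$\psi_xV=q_\tau\Big[n_y\big(g-\tfrac12V^2n_y\big)+\tfrac12\varepsilon^2V^2\Big].$$

This is positive because $0\le V^2n_y\le2g$. Since $\psi_x$ is constant, the last condition in (12) holds, and Theorem 3 applies. ∎

### E Proof of Theorem 4

Use the units of (1), with $g=1/2$, $a=\delta$ and $k=\delta^2$, where $\delta>0$ is small. Start at the origin with $v=e_x$, and take $C=[0,1]\times\{0\}$, $V_{\min}=1/20$ and $\chi=85^\circ$. Maximize $U(T)$ subject to $Y(T)=w(T)=0$ and $x(T)\ge1$.

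The constant $\ell_{\max}$ is fixed in step (a), independently of $\delta$. As $\delta\to0$, we have $\varepsilon\to0$, $\bar N=N$ and $N_e/N\to1$. Thus Assumptions 1 and 2 hold for small $\delta$. With $s$ now denoting arc length,

$$\frac d{ds}(U+y)=-2\delta\big(1+\delta|\ell|^2\big)U.\tag{25}$$

Call a feasible flight *good* if $U(T)\ge J_0:=1-2.1\delta$. By (25), a good flight satisfies

$$\int U\,ds\le1.05,\qquad U\ge1-y-2.1\delta.\tag{26}$$

(a) *Two good flights.* The level path from $x=0$ to $x=1$ has $\int(1-y)\,ds=1$. A second path climbs at $83^\circ$ to $y=0.99$, continues level, and descends at $83^\circ$ to $x=1$. Its integral is less than $1/\sin83^\circ+0.01<1.02$. Round its corners, making it level at both ends, so that the integral stays below $1.03$.

Choose $\ell_{\max}$ to be twice the largest $|\ell|$ needed to follow these two paths without drag, in which case $U=1-y\ge0.01$. By continuous dependence on $\delta$, both paths can be flown within the envelope for small $\delta$. By (25), both flights are good.

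(b) *A forbidden apex.* Suppose that a feasible flight has $\max y=0.72$. The Cauchy–Schwarz inequality gives

$$(1-y)\,ds\ge0.28\,dx+\sqrt{(1-y)^2-0.28^2}\;|dy|.$$

Consequently

$$\int(1-y)\,ds\ge0.28+2\int_{0.28}^1\sqrt{r^2-0.28^2}\,dr=1.24-0.0784\ln7>1.08.$$

If the flight were good, (26) would give $U\ge(1-7.5\delta)(1-y)$, and hence $1.05\ge1.08(1-7.5\delta)$. This is false for small $\delta$. No good flight has its apex at $0.72$.

(c) *Two sets of flight times.* Let $\mathcal T_-$ and $\mathcal T_+$ be the sets of durations of good flights with apex below and above $0.72$. Both are nonempty by (a). Their union is $\{T:J(T)\ge J_0\}$, by (b) and Theorem 2.

The sets are disjoint. Otherwise, some convex combination of two good flights of equal duration would have apex $0.72$. Tightening preserves $y(t)$, so it would give a good flight contradicting (b).

The sets are also compact. Durations are at least $1$, since $V\le1$, and at most $1.05/V_{\min}^3$, by (26). Consider good flights of one class whose durations converge to $T$. Their states are uniformly Lipschitz. The argument of Appendix C(c), applied on compact subintervals of $[0,T)$, gives a subsequential limit that is feasible for $P2(T)$ and has $U(T)\ge J_0$. Its apex is the limit of the apices. Tightening gives a good flight with this apex, which belongs to the same class by (b).

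A union of two disjoint nonempty compact sets is not an interval. ∎

## References

1. Kwon HH, Choi HL (2020) A convex programming approach to mid-course trajectory optimization for air-to-ground missiles. Int J Aeronaut Space Sci 21:479–492
2. Açıkmeşe B, Ploen SR (2007) Convex programming approach to powered descent guidance for Mars landing. J Guid Control Dyn 30(5):1353–1366
3. Açıkmeşe B, Blackmore L (2011) Lossless convexification of a class of optimal control problems with non-convex control constraints. Automatica 47(2):341–347
4. Blackmore L, Açıkmeşe B, Carson JM (2012) Lossless convexification of control constraints for a class of nonlinear optimal control problems. Syst Control Lett 61(8):863–870
5. Yang R, Wen W, Yang P, Zhao Z, Huang F. Unified sufficient conditions for exact convex relaxation of nonconvex optimal control problems. Author manuscript, PolyU Institutional Research Archive, 10397/118404
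6. Liu X, Shen Z, Lu P (2016) Exact convex relaxation for optimal flight of aerodynamically controlled missiles. IEEE Trans Aerosp Electron Syst 52(4):1881–1892
7. Jung CG, Lee CH, Tahk MJ (2024) Trajectory optimization for long-range air-launched gliding vehicles using convex programming. In: 34th Congress of the International Council of the Aeronautical Sciences
8. Li W, Li L, Xu Z, Gong S (2026) Condensed PIPG sequential convex optimization for reusable-rocket powered landing with strong aerodynamics. arXiv:2608.15582
9. Mao Y, Szmuk M, Açıkmeşe B (2016) Successive convexification of non-convex optimal control problems and its convergence properties. arXiv:1608.05133
10. Bonalli R, Lew T, Pavone M (2020) Analysis of theoretical and numerical properties of sequential convex programming for continuous-time optimal control. arXiv:2009.05038
11. Verscheure D, Demeulenaere B, Swevers J, De Schutter J, Diehl M (2009) Time-optimal path tracking for robots: a convex optimization approach. IEEE Trans Autom Control 54(10):2318–2327
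12. Doff-Sotta M, Cannon M, Bacic M (2022) Fast optimal trajectory generation for a tiltwing VTOL aircraft with application to urban air mobility. In: American Control Conference
13. Bryson AE, Desai MN, Hoffman WC (1969) Energy-state approximation in performance optimization of supersonic aircraft. J Aircr 6(6):481–488
14. Sandier E, Shafrir I (1994) On the uniqueness of minimizing harmonic maps to a closed hemisphere. Calc Var Partial Differ Equ 2:113–122
15. Seierstad A, Sydsæter K (1977) Sufficient conditions in optimal control theory. Int Econ Rev 18(2):367–391
16. Krotov VF (1996) Global methods in optimal control theory. Marcel Dekker, New York
17. Bliss GA (1925) Calculus of variations. Open Court, Chicago
18. Hartl RF, Sethi SP, Vickson RG (1995) A survey of the maximum principles for optimal control problems with state constraints. SIAM Rev 37(2):181–218
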